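\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}

\begin{document}

\title{Exact Group Fairness for Two Attributes in Non-monotone Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Group Fairness for Two Attributes}
\institute{}
\maketitle

\begin{abstract}
Many selection tasks, such as data summarization, maximize a non-monotone submodular function while giving every demographic group its share of the selected items. Yuan and Tang showed that proportional quotas on one attribute admit a constant-factor approximation, although arbitrary quotas do not. We study quotas on two attributes at once, such as gender and race. For general non-monotone objectives, earlier algorithms in this setting violate the quotas or take time exponential in the solution size. We give a deterministic quasi-polynomial time algorithm that meets all proportional quotas exactly and loses a polylogarithmic factor, independent of the selection rate. An almost logarithmic loss is unavoidable under known complexity assumptions. The main step is a polylogarithmic approximation for maximizing a non-negative submodular function over the Eulerian subgraphs of a digraph. We also extend the result to arbitrary quotas and a global size constraint.
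\end{abstract}

\section{Introduction}
Submodular functions describe utilities with diminishing returns. Many useful ones, including cut functions and summarization objectives that penalize redundancy \cite{fantom}, are not monotone. Fairness is a particular difficulty for them, because a lower quota can force an algorithm to select items that destroy value. With arbitrary quotas, no constant-factor approximation exists even for two disjoint groups \cite{vondrak}.

Yuan and Tang \cite{yt} showed that this obstacle disappears when the groups are disjoint and each must contribute between an $\alpha$ and a $\beta$ fraction of its members. Disjoint groups, however, describe only one attribute. With two attributes, an item added for one group also counts toward a second group, so a solution can no longer be repaired group by group. The fair sets now include the perfect matchings of a regular bipartite graph, and even monotone objectives were understood only recently \cite{crsvz}. We ask whether proportional quotas still overcome non-monotonicity in this setting. The answer is yes, up to polylogarithmic factors.

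\subsection{Our Contributions}
\begin{itemize}
\item For two attributes, $n$ items and any $\alpha\le\beta$, we give a deterministic $\Omega(1/\log^{20}n)$-approximation that violates no quota and runs in time $n^{O(\log^5 n)}$ (Theorem \ref{thm:main}). To our knowledge, no polylogarithmic guarantee was known in subexponential time. A loss of order $\log n/\log\log n$ is necessary under the assumptions of \cite{crsvz} (Lemma \ref{lem:hard}). We have not optimized the exponents.
\item We prove the same guarantee for maximizing a non-negative submodular function over the Eulerian arc sets of an arbitrary digraph (Theorem \ref{thm:euler}).
\item For arbitrary quotas on two attributes and on the total size, we obtain the ratio $\Omega((1-\Delta)/\log^{20}n)$. Here $\Delta$ is the least possible difference between the largest and smallest coordinates of a fractional solution (Theorem \ref{thm:ext}).
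\end{itemize}

\subsection{Additional Related Works}
Celis, Huang and Vishnoi \cite{chv} study overlapping groups with monotone objectives, and show that feasibility is NP-hard once an item may lie in three groups. El Halabi et al.\ \cite{etnv} combine quotas with a matroid. For non-monotone objectives and general matroids, their algorithms meet the quotas only in expectation, relax the lower quotas, or need a decomposable objective. They also show that the multilinear relaxation has a polynomial integrality gap for bipartite perfect matchings. Further results with relaxed quotas appear in \cite{mst}, and exact quotas are met in \cite{fpt} in time exponential in the solution size.

The closest work is that of Chekuri et al.\ \cite{crsvz}. For \emph{monotone} objectives over common bases of two matroids, they give a logarithmic approximation in quasi-polynomial time, by a reduction to submodular orienteering. Belgi and Nutov \cite{bn} made the running time polynomial. Like \cite{crsvz}, we work with cycles of a residual digraph. We also use the recursive greedy method of Chekuri and P\'al \cite{cp}, Clarkson's reweighting \cite{clarkson}, and exponential congestion prices \cite{aafpw}. Our last step is a version of the random padding argument of \cite{bfns,yt}.

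\section{Preliminaries and Problem Statement}
Let $V$ be a set of $n$ items, and let $f:2^V\to\mathbb R_+$ be submodular, that is, $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. We access $f$ through a value oracle. Each of two attributes partitions $V$ into any number of groups, and $\mathcal G$ lists the groups of both partitions. Given $0\le\alpha\le\beta\le1$, our problem is the following.

\begin{center}
\fbox{\begin{minipage}{0.7\textwidth}\small
\textbf{P.0} $\max f(S)$\\
\textbf{subject to:} $\lfloor\alpha|G|\rfloor\le|S\cap G|\le\lceil\beta|G|\rceil$, $\forall G\in\mathcal G$.
\end{minipage}}
\end{center}

The upper quota is rounded down in \cite{yt}. With two attributes that can make the problem infeasible, so we round up. Section \ref{sec:ext} covers both conventions.

\begin{lemma}\label{lem:hard}
Assume the projection games conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{n^\epsilon})$. Then \textbf{P.0} has no quasi-polynomial time $\omega(\log\log n/\log n)$-approximation.
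\end{lemma}
\emph{Proof:} Theorem 6 of \cite{crsvz} is this statement for monotone submodular maximization over bipartite perfect matchings. Given such an instance, delete the edges that lie in no perfect matching. For each of the $d$ remaining edges, choose a perfect matching containing it. The sum of these matchings is a $d$-regular multigraph. Take its edges as items and their two ends as attributes, and evaluate a set on its underlying edges. For $\alpha=\beta=1/d$, the fair sets are exactly the perfect matchings. $\Box$

\medskip
We identify sets with their indicator vectors, and write $w(S)=\sum_{e\in S}w(e)$ and $w\cdot x=\sum_e w(e)x(e)$. Standard facts on flows and submodular minimization can be found in \cite{schrijver}.

\begin{lemma}[Lov\'asz \cite{lovasz}]\label{lem:lov}
If $h$ is submodular and $X$ is a random set with mean $x$, then $\mathbb E[h(X)]\ge\int_0^1h(\{e:x(e)\ge\theta\})\,d\theta$.
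\end{lemma}

Let $h:2^E\to\mathbb R_+$ be submodular with $h(\emptyset)=0$. For disjoint $I,J\subseteq E$, the value guaranteed by including $I$ and excluding $J$ is
\[\phi_h(I,J)=\min\{h(S):I\subseteq S\subseteq E\setminus J\}.\]
It is computable in polynomial time and is monotone in both arguments. Taking the union and intersection of two minimizers shows that it is submodular in each argument when the other is fixed. It also has linear certificates.

\begin{lemma}\label{lem:cert}
(a) One can compute $u\ge0$ supported on $I$ such that $u(E)=\phi_h(I,J)$ and $u(S)\le h(S)$ for all $S\subseteq E\setminus J$.

(b) For any $u\ge0$ supported on $I$ that satisfies these inequalities, one can compute $v\ge0$ supported on $J$ such that $v(E)\le u(E)$ and $u(S)-v(S)\le h(S)$ for all $S\subseteq E$.
\end{lemma}
\emph{Proof:} (a) Let $u$ consist of the increments of $\phi_h(\cdot,J)$ along an ordering of $I$. For $S\subseteq E\setminus J$, submodularity gives $u(S)\le\phi_h(S\cap I,J)\le h(S)$.

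(b) For $J'\subseteq J$, let $\psi(J')=\min\{h(S)-u(S):S\cap J\subseteq J'\}$. This function is submodular and non-increasing, with $\psi(\emptyset)=0$ and $\psi(J)\ge-u(E)$. Let $-v$ consist of its increments along an ordering of $J$. Then $-v(S)\le\psi(S\cap J)\le h(S)-u(S)$. $\Box$

\medskip
We call the pair $(u,v)$ obtained from (a) and (b) a \emph{certificate} for $\phi_h(I,J)$.

\section{Non-monotone Submodular Maximization with Two Attributes}
\paragraph{Warm-up: Monotone Utility Function.} Two fair sets differ by cycles in a residual digraph. For monotone $f$, a valuable cycle can be assembled from walks that are found one after another \cite{cp,crsvz}. This fails for a function that rewards using an arc $a$ while avoiding an arc $b$, since any of the walks may pass through $b$. We will therefore divide the \emph{arcs} of the digraph among the subproblems, so that only one subproblem decides whether $b$ is used.

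\medskip
Let $D$ be a digraph with arc set $E$, $|E|=m$, and no isolated nodes. An arc set is \emph{Eulerian} if its in-degree equals its out-degree at every node. It need not be connected. For a submodular $g:2^E\to\mathbb R_+$, we first solve the following problem.

\begin{center}
\fbox{\begin{minipage}{0.5\textwidth}\small
\textbf{P.1} $\max g(X)$\\
\textbf{subject to:} $X\subseteq E$ is Eulerian.
\end{minipage}}
\end{center}

We keep $\emptyset$ as a candidate solution and then reset $g(\emptyset)$ to $0$, which preserves submodularity. Fix the parameters
\[\ell=\lceil\log_2m\rceil+5,\qquad \Lambda=384\ell,\qquad H=9\ell^2,\qquad k=1+2\Lambda H=O(\ell^3).\]
The algorithm has three stages. It first finds a \emph{plan}: a circulation together with arcs that can each be avoided cheaply, although perhaps not simultaneously. It then collects plans that interfere little with each other. Finally, it reroutes them so that many of these arcs are avoided at once.

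\subsection{Finding one plan}\label{sec:plan}
The input is a submodular $h:2^E\to\mathbb R_+$ with $h(\emptyset)=0$, a set $F\subseteq E$, and positive integer costs $c$ with $c(E)\le4m$. The \emph{divergence} $\partial Z$ of an arc set $Z$ is its vector of out-degrees minus in-degrees. A \emph{demand} is an integer vector on the nodes that sums to zero and whose positive entries sum to at most $k$.

\begin{definition}
A \emph{plan} consists of a directed path $R$, possibly empty, and a partition of $E$ into a set $I$ of \emph{required} arcs and \emph{cells} $E_\kappa$. Each cell has a budget $\beta_\kappa$ and a set $Z_\kappa\subseteq E_\kappa$ of cost at most $\beta_\kappa$ that is a union of at most $k$ arc-disjoint paths. The vector $W=R+I+\sum_\kappa Z_\kappa$ must be a circulation.

An arc $b\in E_\kappa\setminus(F\cup R)$ is \emph{avoidable} if some $Z^b\subseteq E_\kappa\setminus\{b\}$ has $\partial Z^b=\partial Z_\kappa$ and $c(Z^b)\le\beta_\kappa$. If $J$ is the set of avoidable arcs, the \emph{value} of the plan is $\phi_h(I,J)$. Its \emph{cost} is $\max\{1,c(R)+c(I)+\sum_\kappa\beta_\kappa\}$.
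\end{definition}

The avoidable arcs and the sets $Z^b$ are found by minimum cost flow computations. We search for a plan as follows.

\begin{enumerate}
\item Start a family $\mathcal R$ with the empty path, and a family $\mathcal U$ with all singletons $\{e\}$. For all disjoint nonempty node sets $S,T$ of size at most $4k$, add to $\mathcal R$ both members of a cheapest pair of arc-disjoint $S$--$T$ paths, if a pair exists.

\item Consider all such $S,T$ and all powers of two $\sigma\le16m$ for which no pair has total cost at most $\sigma$. By flow integrality, every $S$--$T$ flow with unit capacities and cost at most $\sigma$ has value below $2$. LP duality gives $y\ge0$, $\lambda\ge0$ and a node potential $\pi$, equal to $0$ on $S$ and $1$ on $T$, such that
\begin{equation}\label{eq:dual}
y(E)+\lambda\sigma<2,\qquad \pi(j)-\pi(i)\le y(e)+\lambda c(e)\quad\text{for all }e=(i,j).
\end{equation}
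For every $\theta\in[0,1)$, add to $\mathcal U$ the set of arcs whose start node has $\pi\le\theta$.

\item Fix $R\in\mathcal R$. The procedure $\mathrm{Search}(E',d,\beta',t,I^\circ,J^\circ)$ partitions $E'$ into required arcs and cells, with total divergence $d$ and with $c(I)+\sum_\kappa\beta_\kappa\le\beta'$. The \emph{context} $(I^\circ,J^\circ)$ lies outside $E'$. Among the candidates below, it returns one whose required arcs $I$ and avoidable arcs $J$ maximize the gain
\[\gamma(I,J)=\phi_h(I^\circ\cup I,J^\circ\cup J)-\phi_h(I^\circ,J^\circ).\]
It fails if there is no candidate.
\begin{enumerate}
\item Make $E'$ one cell with budget $\beta'$, if a cheapest $Z\subseteq E'$ with $\partial Z=d$ fits this budget. Such a set is acyclic, so it is a union of at most $k$ paths.
\item If $E'=\{e\}$, $d=\partial\{e\}$ and $c(e)\le\beta'$, make $e$ required.
\item If $t>0$, try every $U\in\mathcal U$ and both orderings $(E_1,E_2)$ of $E'\cap U$ and $E'\setminus U$. Try every division of $d$ into two demands and of $\beta'$ into two non-negative integers. Solve $E_1$ once by (a) and once recursively. Complete each answer by a recursive call on $E_2$, with that answer added to the context. Recursive calls use $t-1$.
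\end{enumerate}

\item Run $\mathrm{Search}(E,-\partial R,\beta',H,\emptyset,\emptyset)$ for all $R\in\mathcal R$ and $\beta'\le4m$. Return the plan with the best ratio of value to cost.
\end{enumerate}

Each call has $m^{O(k)}$ branches, so the running time is $m^{O(kH)}=m^{O(\ell^5)}$.

\subsubsection{Performance Analysis}
Fix an Eulerian set $O$, let $J^*=E\setminus(O\cup F)$, and assume $\phi_h(O,J^*)>0$. The families $\mathcal R$ and $\mathcal U$ do not depend on $O$. We show that they can nevertheless close up a valuable part of $O$ and cut it into simple pieces.

\begin{lemma}\label{lem:tree}
There are $R\in\mathcal R$, sets $I^*\subseteq Y\subseteq O$ with $\partial Y=-\partial R$, and a binary tree of arc sets, called \emph{regions}, of depth at most $H$, such that:
\begin{enumerate}
\item[(i)] the root is $E$, and the children of an internal region $E'$ are $E'\cap U$ and $E'\setminus U$ for some $U\in\mathcal U$;
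\item[(ii)] $\partial(Y\cap E')$ is a demand for every region $E'$;
\item[(iii)] every leaf is a single arc of $I^*$ or is disjoint from $I^*$;
\item[(iv)] $\phi_h(I^*,J^*\setminus R)\ge\phi_h(O,J^*)\,(c(R)+c(Y))/(3072\,\ell m)$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Let $u$ be given by Lemma \ref{lem:cert}(a) for $(O,J^*)$. Decompose $O$ into simple cycles. One of them, $C$, has $\rho:=u(C)/c(C)\ge\phi_h(O,J^*)/(4m)$. List the arcs of $C$ in order from any starting point. An \emph{interval} is a set of consecutive arcs in this list. Give each arc of $C$ the \emph{length} $\mu(e)=c(e)+u(e)/\rho$. Then $\mu(C)\le8m$ and $u(C)=\rho\mu(C)/2$.

\emph{Choosing a scale.} A \emph{scale} is a power of two between $1$ and $\sigma_{\max}$, the least power of two that is at least $\mu(C)$. There are at most $\ell$ scales. Call an interval $K$ \emph{closable at scale $\sigma$} if $\mu(K)\ge\sigma/8$ and there are an interval $K^+\supseteq K$ of length at most $\sigma$ and node sets $S,T$ of size at most $4k$ such that:
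\begin{itemize}
\item $T$ consists of start nodes of arcs of $K^+$ before $K$;
\item $S$ consists of start nodes of arcs of $K^+$ after $K$;
\item some two arc-disjoint $S$--$T$ paths have total cost at most $\sigma$.
\end{itemize}
We also declare $C$ closable at scale $\sigma_{\max}$. For $a\in C$, let $\sigma(a)$ be the least scale at which a closable interval contains $a$.

For some $\sigma^*$, the arcs with $\sigma(a)=\sigma^*$ have $u$-weight at least $u(C)/\ell$. Take a minimal cover of these arcs by intervals closable at scale $\sigma^*$. No arc lies in three of the intervals, so there are at most $16\mu(C)/\sigma^*$ of them. One interval $K$ therefore contains at least $\rho\sigma^*/(32\ell)$ of this weight. Split $K$ into one arc and two intervals of length at most $\sigma^*/2$. Let $\Omega$ be the part with most of this weight, and \emph{mark} the set $I_0=\{a\in\Omega:\sigma(a)=\sigma^*\}$. Then
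\begin{equation}\label{eq:marked}
u(I_0)\ge\rho\sigma^*/(96\ell).
\end{equation}

Apply Lemma \ref{lem:cert}(b) to $J^*$ and the restriction of $u$ to $I_0$, obtaining $v$. If $K=C$, let $R=\emptyset$ and $Y=C$. Otherwise, the two paths stored in $\mathcal R$ for $(S,T)$ are arc-disjoint, so one of them, $R$, has $v(R)\le v(E)/2$. Let $Y\supseteq K$ be the interval from the end of $R$ to its start. In both cases,
\begin{equation}\label{eq:close}
v(R)\le u(I_0)/2,\qquad c(R)\le\sigma^*,\qquad c(Y)\le\sigma^*.
\end{equation}

\emph{Building the tree.} We process a region $E'$ as follows. If it has no marked arc, it is a leaf. If it has exactly one, we split off that arc and stop. Otherwise $\Omega$ has several arcs, so $\mu(\Omega)\le\sigma^*/2$. Let the \emph{span} be the smallest interval containing $E'\cap\Omega$, and let $s$ be its length.

If $c(Y\cap E')>\Lambda s$, we erase the marks in $E'$ and make it a leaf. The erased weight is at most $\rho s<\rho\,c(Y\cap E')/\Lambda$. Leaves are disjoint, so by (\ref{eq:marked}) and (\ref{eq:close}) the total erased weight is at most $\rho\sigma^*/\Lambda\le u(I_0)/4$.

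If $c(Y\cap E')\le\Lambda s$, we run a \emph{phase}. Let $a$ be a median marked arc of $E'$. On one side of $a$, excluding $a$, the span has length at most $s/2$. Grow an interval $K'$ from $a$ toward the other side until its length first reaches $s/4$. Split off the two end arcs of $K'$ as singletons.

For a region arising in this phase, let $X^-$ and $X^+$ be its arcs of $\Omega$ before and after $K'$. While both are nonempty, we split the region as follows. We maintain that each region meets $Y$ in at most $k$ intervals. In each of $X^-$ and $X^+$, select the first and last arc of every maximal interval. Select at most $4\Lambda$ further arcs so that every unselected run in $X^\pm$ has at most $|X^\pm|/(4\Lambda)$ arcs. Let $T$ and $S$ be the start nodes of the selected arcs in $X^-$ and $X^+$, respectively. Both have size at most $2k+4\Lambda\le4k$.

Let $\sigma$ be the least power of two that is at least $s$. Then $\sigma<\sigma^*=\sigma(a)$, so $K'$ is not closable at scale $\sigma$. Since $\mu(K')\ge\sigma/8$, no two arc-disjoint $S$--$T$ paths have total cost at most $\sigma$. Thus (\ref{eq:dual}) applies. Call a node \emph{low} if $\pi\le\theta$ and \emph{high} otherwise. For a uniformly random $\theta$, the expected number of arcs of $Y$ in the region that go from low to high is at most $y(E)+\lambda\Lambda\sigma<2\Lambda$. Choose $\theta$ with at most $2\Lambda$ such arcs, and split by the corresponding member of $\mathcal U$.

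Each child meets $Y$ in at most $2\Lambda$ more intervals than its parent. Every unselected run lies between two selected arcs that belong to the same child. If the run meets the other child, then the run or the arc just before it contains a low-to-high arc. This happens for at most $2\Lambda$ runs. Hence the low child contains at most half of $X^-$, and the high child contains at most half of $X^+$.

After at most $2\ell$ levels, counting the singleton splits, every region has lost $X^-$ or $X^+$, and the phase ends. A region that has lost the side toward which $K'$ grew has a span of length at most $3s/4$. A region that has lost the other side keeps at most half of the marks. We process these regions in the same way. A root-to-leaf path has at most $\log_2m+\log_{4/3}(8m)\le4\ell$ phases, so the depth is at most $8\ell^2+1\le H$. The number of intervals is thus always at most $1+2\Lambda H=k$. This proves (i) and (ii).

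Let $I^*$ be the set of arcs that stay marked. Then (iii) holds. By the choice of $v$,
\[\phi_h(I^*,J^*\setminus R)\ge u(I^*)-v(R)\ge u(I_0)/4\ge\rho\sigma^*/(384\ell).\]
Since $c(R)+c(Y)\le2\sigma^*$, this gives (iv). $\Box$

\begin{lemma}\label{lem:plan}
The returned plan has value at least $\phi_h(O,J^*)/(\Gamma m)$ times its cost, where $\Gamma=3072\,\ell(H+1)^2=O(\ell^5)$.
\end{lemma}
\emph{Proof:} Take the objects of Lemma \ref{lem:tree}. For a region $E'$ of height at most $t$, put $I'=I^*\cap E'$ and $J'=(J^*\setminus R)\cap E'$. We claim that, in every context, Search with divergence $\partial(Y\cap E')$ and budget $c(Y\cap E')$ succeeds, and that its gain $A$ satisfies
\begin{equation}\label{eq:ind}
\gamma(I',\emptyset)\le(t+1)A,\qquad\gamma(I',J')\le(t+1)^2A.
\end{equation}
Candidate (a) is always available and makes all of $J'$ avoidable, as $Y\cap E'$ shows. Together with candidate (b), this proves the claim for leaves.

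Now let $E'$ have children $E_1,E_2$, and let $I'_i,J'_i$ be the parts of $I',J'$ in $E_i$. The gain $\gamma$ is non-negative, monotone and submodular in each argument, so it is subadditive in each argument.

Consider the candidate that solves both children recursively, with successive gains $A_1,A_2$. Let $\gamma_2$ be the gain function of the second call. Monotonicity gives $\gamma(I,J)\le A_1+\gamma_2(I,J)$ for disjoint $I,J\subseteq E_2$. By induction and $A_1+A_2\le A$,
\begin{align*}
\gamma(I'_1,\emptyset)+\gamma(I'_2,\emptyset)&\le tA_1+A_1+tA_2\le(t+1)A,\\
\gamma(I'_1,J'_1)+\gamma(I'_2,J'_2)&\le t^2A_1+A_1+t^2A_2\le(t^2+1)A.
\end{align*}
The first line gives the first inequality of (\ref{eq:ind}).

Next consider the candidate that makes $E_1$ a cell, with successive gains $A'_1,A'_2$. The context of its second call contains $J'_1$. The first inequality of (\ref{eq:ind}) for $E_2$ gives $\gamma(I'_2,J'_1)\le A'_1+tA'_2\le tA$. Symmetrically, $\gamma(I'_1,J'_2)\le tA$. Therefore
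\[\gamma(I',J')\le\sum_{i,j}\gamma(I'_i,J'_j)\le(t^2+1+2t)A.\]
This proves the claim. Apply it at the root and use Lemma \ref{lem:tree}(iv). $\Box$

\subsection{Collecting plans}\label{sec:collect}
Suppose plan $i$ has circulation $W_i$ and a certificate $(u_i,v_i)$ for its value. Its \emph{load} is
\[L_i=W_i+\sum_{\kappa:\,v_i(E_\kappa)>0}\ \sum_{b\in E_\kappa:\,v_i(b)>0}\frac{v_i(b)}{v_i(E_\kappa)}\,Z^b,\]
where $\kappa$ ranges over its cells. The entries of $L_i$ are at most $3$, and $c\cdot L_i$ is at most twice the cost of the plan. For a collection of plans, $u,v,W,L$ denote the sums of these vectors. The collection is \emph{admissible} if
\begin{equation}\label{eq:adm}
u(S)-v(S)\le g(S)\ \ \forall S\subseteq E,\qquad L\le3\ell,\qquad\sum_{i\ne j}v_i\cdot W_j\le u(E)/10.
\end{equation}
Note that $v(E)\le u(E)$ always holds. For $w\ge0$, write $\overline w=w/w(E)$, with $\overline0=0$. Powers of vectors are taken entrywise.

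Start with weights $r\equiv1$ on the arcs, and perform the following run $3\ell$ times.
\begin{enumerate}
\item Start with an empty collection.
\item Let $F$ be the support of $W$, and let $h(S)=g(S)-u(S)+v(S)$. Set $p=\overline r+\overline{2^{L/3}}+\overline v$ and $c=\lceil mp\rceil$. Find a plan by Section \ref{sec:plan}, and a certificate for its value.
\item If the plans found in this run, including the new one, cost at most $m/20$ in total, add the new plan and return to step 2.
\item Otherwise, output the collection. Also output the new plan as a collection of its own, with a certificate recomputed for $g$. Double $r$ on $F$.
\end{enumerate}
The certificates ensure that $h\ge0$ throughout. Also $c(E)\le4m$, so step 2 is valid. Every plan costs at least $1$, so a run finds $O(m)$ plans.

\subsubsection{Performance Analysis}
Let $O$ be an optimal solution of \textbf{P.1}.

\begin{lemma}\label{lem:collect}
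Every output collection is admissible, and one of them has $u(E)\ge g(O)/(240\Gamma)$.
\end{lemma}
\emph{Proof:} A single plan with a certificate for $g$ is admissible. Now consider the collection built in a run, and let $p_i$ be the prices used to find plan $i$. The cost limit gives
\begin{equation}\label{eq:price}
\sum_ip_i\cdot L_i\le1/10.
\end{equation}
Since $2^t\le1+t$ on $[0,1]$, adding plan $i$ multiplies $\sum_e2^{L(e)/3}$ by at most $1+p_i\cdot L_i$. This sum stays below $2m$, so $L\le3\ell$.

For $i>j$ we have $v_i\cdot W_j=0$, because avoidable arcs lie outside $F$. The term $\overline v$ in the prices gives $\sum_{i<j}v_i\cdot W_j\le v(E)/10$ by (\ref{eq:price}). The first condition in (\ref{eq:adm}) is $h\ge0$. Thus the collection is admissible.

Let $(u^*,v^*)$ be a certificate for $\phi_g(O,E\setminus O)=g(O)$. By (\ref{eq:price}), each run ends with $r(F)\le r(E)/10$. Suppose every run ends with $v^*(F)>v^*(E)/2$. Then some arc is doubled in more than half of the runs, so $2^{3\ell/2}\le m\cdot1.1^{3\ell}$, which is false. Hence in some run $v^*(F)\le g(O)/2$ throughout.

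If this run ends with $u(E)>g(O)/4$, we are done. Otherwise, at every step and for all $O\subseteq S\subseteq O\cup F$,
\[h(S)\ge u^*(S)-v^*(S)-u(E)\ge g(O)/4.\]
By Lemma \ref{lem:plan}, each plan of this run has value at least $g(O)/(4\Gamma m)$ per unit of cost. If the last plan has value $A$, then $u(E)+A\ge g(O)/(80\Gamma)$. The value of that plan under $g$ is at least $A-v(E)\ge A-u(E)$. Finally, $\max\{u(E),A-u(E)\}\ge(u(E)+A)/3$. $\Box$

\subsection{Avoiding many arcs at once}\label{sec:avoid}
Fix an admissible collection with $u(E)>0$, and let $I$ be the union of its sets of required arcs. By (\ref{eq:adm}), every $J$ disjoint from $I$ satisfies
\begin{equation}\label{eq:val}
\phi_g(I,J)\ge u(E)-v(E\setminus J)\ge v(J).
\end{equation}
Put $\eta=1/(k+1)$. We construct a circulation $x$ and a set $J$ such that
\begin{equation}\label{eq:goal}
\begin{gathered}
0\le x\le O(\ell^2),\qquad x\ge1\text{ on }I,\qquad x\le1-\eta\text{ on }J,\\
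\phi_g(I,J)=\Omega\big(u(E)/(k^2\ell^4)\big).
\end{gathered}
\end{equation}
If the support of $W$ has $v$-weight at most $u(E)/2$, take $x=W$ and let $J$ be the complement of the support. Assume from now on that its weight is larger.

Call an arc $b$ \emph{pending} if $W(b)=1$ and $v_i(b)>0$ for the plan $i$ that uses it, and put $w(b)=v_i(b)$. Such an arc lies in $Z_\kappa$ for exactly one cell in the whole collection. By (\ref{eq:adm}), the pending arcs have total weight at least $u(E)/4$.

In each cell, choose the heaviest of the at most $k$ paths of $Z_\kappa$, and call it a \emph{strand}. The strands weigh at least $u(E)/(4k)$ in total. Discard a strand of plan $i$ if it weighs less than $v_i(E_\kappa)/(8k)$ or less than $u(E)/(16km)$. At most $m$ strands have positive weight, so weight at least $u(E)/(16k)$ remains. The remaining weights fall into $O(\ell)$ ranges $[\tau,2\tau)$. Keep the $N$ strands of the heaviest range, so that
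\begin{equation}\label{eq:N}
N\tau=\Omega\big(u(E)/(k\ell)\big).
\end{equation}
Set $w$ to zero outside these strands and divide it by $\tau$. Each strand now has weight in $[1,2)$.

Let $b$ be a pending arc on the strand of cell $\kappa$. The signed circulation $Z^b-Z_\kappa$ is a sum of arc-disjoint cycles with entries $\pm1$. Let $z_b$ be the cycle through $b$. It equals $-1$ on its arcs in $Z_\kappa$, including $b$. Let the \emph{detour} $A_b\subseteq Z^b\setminus Z_\kappa$ be the set where it equals $+1$. Each kept cell has $v_i(E_\kappa)\le16k\tau$, so the bound on $L$ gives
\begin{equation}\label{eq:det}
\sum_bw(b)A_b\le M:=48k\ell\quad\text{on every arc.}
\end{equation}

We start from $x=W$ and make \emph{moves}. A move uses at most $2\ell$ previously unused strands, one of which is its \emph{target}. It replaces the terms $Z_\kappa$ of their cells by vectors in $[0,2]^{E_\kappa}$, keeping $x$ a circulation. It \emph{touches} the arcs where one of the new vectors is positive outside its own $Z_\kappa$. It \emph{frees} those pending arcs of the target on which the target's new vector is at most $1-\eta$ and which neither this move nor an earlier one has touched.

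Let $Q=C_0M\ell^2$ for a sufficiently large constant $C_0$. Repeat the following $\lceil N/(8Q)\rceil$ times.
\begin{enumerate}
\item Let $\nu(e)$ count the moves that have touched $e$. Let $J$ be the set of freed arcs that have not been touched since. Set $p=w+N\,\overline{2^\nu}+N\,\overline{w|_J}$, so that $p(E)\le4N$.
\item Make a move that touches arcs of total price at most $Q$ and frees weight at least $1/12$.
\end{enumerate}

\subsubsection{Performance Analysis}
The existence of a move rests on a dichotomy. Either some strand can afford many of its detours together, or the detours of different strands meet so often that flow can be diverted from one strand to others.

\begin{lemma}\label{lem:move}
The move in step 2 exists and can be found in polynomial time.
\end{lemma}
\emph{Proof:} Fewer than $N/(8Q)$ moves have been made. They have used at most $N/4$ strands and, as $p\ge w$, touched weight at most $N/8$. Call a pending arc $b$ of a strand \emph{eligible} if it is untouched and $p(A_b)\le32M$. By (\ref{eq:det}), the arcs failing the price condition weigh at most $N/8$. So at most $N/2$ strands have eligible weight below $1/2$. We work with the at least $N/4$ unused strands that have eligible weight at least $1/2$.

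List the eligible arcs of such a strand in order. Its \emph{front} is the shortest prefix of weight at least $1/6$, and its \emph{back} is the shortest such suffix. The eligible arcs from the last arc of the front to the first arc of the back, inclusive, weigh at least $1/6$.

\emph{Case 1: some front or back $P$ has $p(\bigcup_{b\in P}A_b)\le Q$.} Consider the network $Z_\kappa\cup\bigcup_{b\in P}A_b$ for its cell $\kappa$. Give the arcs of $P$ capacity $1-\eta$ and all other arcs capacity $1$. We check the cut condition for the divergence $\partial Z_\kappa$. Suppose a node set has net supply $d>0$, and note that $d\le k$. If no arc of $P$ leaves the set, then $Z_\kappa$ shows that its outgoing capacity is at least $d$. If $b\in P$ leaves it, then $Z_\kappa+z_b$ shows that $d$ other arcs leave it too. Its outgoing capacity is then at least $(d+1)k/(k+1)\ge d$.

Hence a feasible flow exists. Replacing $Z_\kappa$ by it frees $P$ and touches price at most $Q$.

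\emph{Case 2: all these unions have price above $Q$.} There are at most $2N$ unions, and $Q<p(E)\le4N$. By averaging, some arc lies in a $Q/(4N)$ fraction of any given subfamily of the unions. The greedy algorithm therefore finds at most $8N\ell/Q$ arcs, called \emph{hubs}, that meet every union.

For each strand, choose $b'$ in its front and $b''$ in its back whose detours contain hubs, and fix one hub in each of the two detours. The \emph{section} of the strand is its subpath from $b'$ to $b''$, inclusive. It has eligible weight at least $1/6$.

Say that a strand \emph{harms} another if its two chosen detours contain more than $1/(24\ell)$ of the other's weight. These detours weigh at most $64M$ in total, so each strand harms $O(M\ell)$ others. We can thus greedily choose $\Omega(N/(M\ell))$ strands, none of which harms another. For large $C_0$, this is at least twice the number of hubs.

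Form a multigraph on the hubs in which each chosen strand joins its two hubs. It has a cycle with at most $2\ell$ edges. Indeed, if it has no loop, repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree three, and breadth-first search finds such a cycle. We use the strands on this cycle and take any one of them as the target.

In each of their cells, replace $Z_\kappa$ by $Z_\kappa+(z_{b'}+z_{b''})/3$. The new vector is at least $1/3$ on the section and on the cycles $z_{b'}$ and $z_{b''}$. Regard the arcs of different cells as distinct copies. The cycles $z_{b'},z_{b''}$ of all these cells, together with the sections other than the target's, connect the two ends of the target's section. Choose a simple undirected path in this graph from the start of that section to its end. Send $1/6$ unit along the path, decreasing the flow on arcs traversed backward. Also decrease the flow on the target's section by $1/6$.

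The result is a circulation. An arc of $Z_\kappa$ keeps flow at least $1/3-1/6-1/6=0$, and a detour arc keeps at least $1/6$. No entry of a cell's vector exceeds $7/6$. On the target's section, the path can use the target's copy of an arc only if $z_{b'}$ or $z_{b''}$ has already lowered it by $1/3$. So the target's vector is at most $5/6\le1-\eta$ on the whole section.

Only the chosen detours are touched, and their price is at most $4\ell\cdot32M\le Q$. They contain at most $2\ell/(24\ell)=1/12$ of the target's weight. Hence weight at least $1/6-1/12$ is freed. $\Box$

\begin{lemma}\label{lem:goal}
After the last move, $x$ and $J$ satisfy (\ref{eq:goal}).
\end{lemma}
\emph{Proof:} Let $t=\lceil N/(8Q)\rceil$. Each move multiplies $\sum_e2^{\nu(e)}$ by at most $\min\{2,1+Q/N\}$. This sum ends below $4m$, so $\nu\le\ell$. Therefore $x\le2W+4\ell\nu=O(\ell^2)$. Only the terms $Z_\kappa$ were changed, and they remain non-negative, so $x\ge1$ on $I$. An arc of $J$ is pending and untouched, so only its own cell contributes to it. Thus $x\le1-\eta$ on $J$.

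Each move adds weight at least $1/12$ to $J$. By the last term of $p$, it removes at most a $Q/N$ fraction of the weight already there. So finally
\[w(J)\ge\frac t{12}\Big(1-\frac{(t-1)Q}N\Big)\ge\frac t{14}.\]
By (\ref{eq:val}) and (\ref{eq:N}), $\phi_g(I,J)\ge\tau w(J)=\Omega(N\tau/Q)=\Omega(u(E)/(k^2\ell^4))$. $\Box$

\begin{theorem}\label{thm:euler}
\textbf{P.1} has a deterministic $\Omega(1/\log^{20}m)$-approximation algorithm with running time $m^{O(\log^5m)}$.
\end{theorem}
\emph{Proof:} Take the output collection with the largest $u(E)$. If $u(E)=0$, then $g(O)=0$ by Lemma \ref{lem:collect}. Otherwise compute $x$ as in (\ref{eq:goal}). By flow integrality, $x/\|x\|_\infty$ can be written in polynomial time as a convex combination of Eulerian sets. Return the best of them.

For $\theta\in(1-\eta,1]$, the set $\{e:x(e)\ge\theta\}$ contains $I$ and avoids $J$. By Lemmas \ref{lem:lov} and \ref{lem:collect}, the returned set has value at least
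\[\frac{\eta\,\phi_g(I,J)}{\|x\|_\infty}=\Omega\Big(\frac{g(O)}{k^3\ell^6\,\Gamma}\Big)=\Omega\Big(\frac{g(O)}{\ell^{20}}\Big).\qquad\Box\]

\subsection{From Eulerian sets to fair sets}\label{sec:reduce}
Build a network with a source, a sink and a node for each group. Each item is a unit-capacity arc from its first group to its second group. The source is joined to the groups of the first attribute, and the groups of the second are joined to the sink. The quotas are the lower and upper bounds of these arcs. A return arc with bounds $[0,n]$ joins the sink to the source. Fair sets correspond to integral circulations in this network.

For a fair set $B$, let $D_B$ be its residual digraph, with residual capacities represented by parallel arcs. It has at most $4n$ arcs, including one for each item. For an arc set $X$ of $D_B$, let $X^+\subseteq V\setminus B$ and $X^-\subseteq B$ be the items whose arcs lie in $X$. If $X$ is Eulerian, then $B_X=(B\setminus X^-)\cup X^+$ is fair, and every fair set arises in this way. Define
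\begin{align*}
g_B^+(X)&=\min\{f(S):X^+\subseteq S\subseteq B\cup X^+\},\\
g_B^-(X)&=\min\{f(S):B\setminus X^-\subseteq S\subseteq V\setminus X^-\}.
\end{align*}
Both functions are non-negative, computable in polynomial time, and at most $f(B_X)$. Taking the union and intersection of minimizers shows that both are submodular. The algorithm for \textbf{P.0} is as follows.

\begin{enumerate}
\item Write the fractional solution $x=\alpha\mathbf 1$ as a convex combination of polynomially many fair sets $B$, using flow integrality.
\item For each $B$, apply Theorem \ref{thm:euler} to $D_B$ with $g_B^+$ and with $g_B^-$.
\item Return the best among all the sets $B$ and the resulting sets $B_X$.
\end{enumerate}

\subsubsection{Performance Analysis}
Every candidate is fair. Let $A$ be the value of the output, and let $OPT$ be an optimal fair set.

\begin{lemma}\label{lem:reduce}
For any fractional solution $x$ used in step 1,
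\[A=\Omega(1/\log^{20}n)\cdot\big(1-\max_ex(e)+\min_ex(e)\big)f(OPT).\]
\end{lemma}
\emph{Proof:} Fix $B$, and choose an Eulerian $X$ with $B_X=OPT$. A minimizer $S$ for $g_B^+(X)$ has $S\cup B=OPT\cup B$. A minimizer $S$ for $g_B^-(X)$ has $S\cap B=OPT\cap B$. Submodularity and non-negativity give
\[g_B^+(X)+f(B)\ge f(OPT\cup B),\qquad g_B^-(X)+f(B)\ge f(OPT\cap B).\]
By Theorem \ref{thm:euler}, both left-hand sides are $O(\log^{20}n)\cdot A$.

Now draw $B$ from the convex combination. The mean of $OPT\cup B$ has level set $OPT$ for $\max_ex(e)<\theta\le1$. The mean of $OPT\cap B$ has level set $OPT$ for $0<\theta\le\min_ex(e)$. Add the two inequalities, take expectations, and apply Lemma \ref{lem:lov}. $\Box$

\medskip
For $x=\alpha\mathbf 1$, the factor in parentheses equals $1$. This proves the main theorem.

\begin{theorem}\label{thm:main}
For all $0\le\alpha\le\beta\le1$, a deterministic algorithm finds, in time $n^{O(\log^5n)}$, a feasible solution of \textbf{P.0} of value $\Omega(1/\log^{20}n)\cdot f(OPT)$. The hidden constants are absolute.
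\end{theorem}

Taking $\alpha=\beta=1/d$ gives the same guarantee for non-monotone submodular maximization over the perfect matchings of a $d$-regular bipartite graph, for every $d$.

\section{Extension: Incorporating Arbitrary Quotas and a Global Cardinality Constraint}\label{sec:ext}
We now allow any integer quotas $0\le a_G\le b_G\le|G|$ and $0\le a_V\le b_V\le n$, and assume that a feasible set exists.

\begin{center}
\fbox{\begin{minipage}{0.75\textwidth}\small
\textbf{P.A} $\max f(S)$\\
\textbf{subject to:} $a_G\le|S\cap G|\le b_G$, $\forall G\in\mathcal G$;\quad $a_V\le|S|\le b_V$.
\end{minipage}}
\end{center}

Let $\Delta$ be the minimum of $\max_ex(e)-\min_ex(e)$ over the vectors $x\in[0,1]^V$ that satisfy these constraints. A minimizer is found by linear programming. We use it in step 1 of Section \ref{sec:reduce}, and give the return arc the bounds $[a_V,b_V]$. The proof of Lemma \ref{lem:reduce} is unchanged.

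\begin{theorem}\label{thm:ext}
\textbf{P.A} has a deterministic $\Omega((1-\Delta)/\log^{20}n)$-approximation algorithm with running time $n^{O(\log^5n)}$.
\end{theorem}

In particular, Theorem \ref{thm:main} remains true under any size limit of at least $\alpha n$. Also $\Delta\le1/2$ whenever two disjoint feasible sets exist. A dependence on $\Delta$ is present already for one attribute. For each fixed $j\ge2$, Vondr\'ak's instances \cite{vondrak} select a $1/j$ fraction of one group and a $1-1/j$ fraction of another, so $\Delta=1-2/j$. On them, any fixed ratio above $1/j=(1-\Delta)/2$ needs exponentially many value queries.

\section{Conclusion}
Under exact proportional quotas on two attributes, non-monotone submodular objectives admit a polylogarithmic approximation, as monotone objectives do. Our algorithm takes quasi-polynomial time, and its exponent is far from the lower bound. It remains open to achieve polynomial time, to determine the right exponent, and to replace one of the attributes by a general matroid.

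\begin{thebibliography}{99}
\bibitem{aafpw} Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., Waarts, O.: On-line routing of virtual circuits with applications to load balancing and machine scheduling. J. ACM \textbf{44}(3) (1997)
\bibitem{bn} Belgi, A., Nutov, Z.: Group Steiner tree and directed submodular orienteering. arXiv:2612.31745 (2026)
\bibitem{bfns} Buchbinder, N., Feldman, M., Naor, J., Schwartz, R.: Submodular maximization with cardinality constraints. In: SODA (2014)
\bibitem{chv} Celis, L.E., Huang, L., Vishnoi, N.K.: Multiwinner voting with fairness constraints. In: IJCAI (2018)
\bibitem{cp} Chekuri, C., P\'al, M.: A recursive greedy algorithm for walks in directed graphs. In: FOCS (2005)
\bibitem{crsvz} Chekuri, C., Rohwedder, L., Singer, N., Vondr\'ak, J., Zenklusen, R.: Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696 (2026)
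\bibitem{clarkson} Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM \textbf{42}(2) (1995)
\bibitem{etnv} El Halabi, M., Tarnawski, J., Norouzi-Fard, A., Vuong, T.D.: Fairness in submodular maximization over a matroid constraint. In: AISTATS (2024)
\bibitem{lovasz} Lov\'asz, L.: Submodular functions and convexity. In: Mathematical Programming: The State of the Art. Springer (1983)
\bibitem{mst} Mahabadi, S., Sarkar, S., Tarnawski, J.: Improved algorithms for fair matroid submodular maximization. arXiv:2601.09860 (2026)
\bibitem{fantom} Mirzasoleiman, B., Badanidiyuru, A., Karbasi, A.: Fast constrained submodular maximization: Personalized data summarization. In: ICML (2016)
\bibitem{schrijver} Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
\bibitem{vondrak} Vondr\'ak, J.: Symmetry and approximability of submodular maximization problems. SIAM J. Comput. \textbf{42}(1) (2013)
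\bibitem{yt} Yuan, J., Tang, S.: Group fairness in non-monotone submodular maximization. J. Comb. Optim. \textbf{45} (2023)
\bibitem{fpt} A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921
\end{thebibliography}

\end{document}
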